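\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The $G$-invariant graph Laplacian when $G$ is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a $d$-dimensional data manifold in $\R^n$ is preserved by a known compact group $G$, the $G$-invariant graph Laplacian converges at a rate set by the codimension $q$ of the orbits instead of by $d$. We prove that the group need not be known. From the samples alone, we recover the manifold in Hausdorff distance, and all of its Laplace--Beltrami eigenvalues with a uniform relative error. We also find a group with which the invariant graph Laplacian converges at the known-group rate, up to logarithms. For bounded $q$, the number of samples is polynomial in $n$ and in the regularity parameters, however large $d$ is. The Hausdorff rate is optimal up to logarithms even among estimators that are given $G$. The main step is a rigidity theorem: two manifolds with unrelated symmetry groups that are close along most of every orbit are close everywhere. Finally, under a standard lattice assumption, no polynomial-time algorithm has the same guarantees, already for $q=1$.
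\end{abstract}

\section{Introduction}\label{sec:intro}

Graph Laplacians give access to the geometry of a data set $X=\{x_1,\ldots,x_N\}$ drawn from a compact $d$-dimensional manifold $\M\subset\R^n$. For uniform samples and a Gaussian kernel of bandwidth $\epsilon$, the rescaled graph Laplacian approximates the (nonnegative) Laplace--Beltrami operator $\Delta_\M$ with an error of order $N^{-1/2}\epsilon^{-1/2-d/4}+\epsilon$ \cite{singer}. The sample size must therefore grow exponentially with $d$. For the task of recovering $\M$ itself, this is true of every method \cite{AL}.

Symmetry offers a way out. Suppose that $\M$ is preserved by a closed subgroup $G$ of the orthogonal group $O(n)$, of dimension $d_G$ and with Haar probability measure $\eta_G$. Extending \cite{LS}, Rosen, Hoyos, Cheng, Kileel and Shkolnisky \cite{GGL} introduced the $G$-invariant graph Laplacian ($G$-GL), in which each data point contributes its whole orbit. Its normalized form is
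\begin{equation}\label{eq:GGL}
\tilde L_G f(x)=f(x)-\frac{\sum_{j}\int_G e^{-\norm{x-Ax_j}^2/\epsilon}f(Ax_j)\,d\eta_G(A)}{\sum_{j}\int_G e^{-\norm{x-Ax_j}^2/\epsilon}\,d\eta_G(A)}.
\end{equation}
For actions that are free almost everywhere, they proved \cite[Theorem~11]{GGL} that
\begin{equation}\label{eq:known}
\frac4\epsilon\tilde L_Gf=\Delta_\M f+O\Big(\frac{1}{N^{1/2}\epsilon^{1/2+q/4}}\Big)+O(\epsilon),\qquad q=d-d_G,
\end{equation}
pointwise and with high probability.

To write down \eqref{eq:GGL}, one must be told the group and how it acts. We ask whether the saving in \eqref{eq:known} comes from the symmetry or from our knowledge of it. For fixed $\M$ and $N\to\infty$, one could estimate $\M$ by local fitting and then read off its symmetries. That spends exactly the exponentially many samples which the group was supposed to save. The question is of interest when $N$ is polynomial in $d$. Then no two samples are close, and not even one tangent space can be estimated locally.

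A natural attempt is to try many groups and keep one that predicts held-out data. This certifies a model on most of $\M$, which in high dimension says little about geometry. A set of measure $1/N$ can contain a ball of constant radius. Inside such a ball the model may acquire a handle, or a thin neck leading to a large spurious piece. Its topology and its first nonzero eigenvalue can then be entirely wrong, and no sample will reveal it.

We show that this obstacle can be overcome. First, we prove a rigidity theorem that turns agreement on most of each orbit into agreement everywhere, for two manifolds whose groups have nothing to do with each other (Theorem~\ref{thm:rigid}). Second, we use it to construct an estimator $(\Mh,\Gh)$ that receives no description of $G$ (Theorem~\ref{thm:main}). For a free action on a manifold with $\beta$ bounded derivatives, it satisfies
\begin{equation}\label{eq:informal}
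d_H(\Mh,\M)+\sup_{k\ge1}\Big|\frac{\lambda_k(\Mh)}{\lambda_k(\M)}-1\Big|\le \mathrm{poly}\cdot\Big(\frac{\mathrm{poly}}{N}\Big)^{\beta/q}
\end{equation}
once the right side is below an inverse polynomial. Here $d_H$ is the Hausdorff distance, $\lambda_k$ is the $k$-th Laplace--Beltrami eigenvalue, and $\mathrm{poly}$ is a polynomial in $n$, $\log N$ and the regularity parameters, of degree depending only on $\beta$. The theorem covers every closed subgroup of $O(n)$, and assumes neither that the group is identifiable nor that the sampling density is invariant. Third, we show that \eqref{eq:known} remains true, up to logarithms, with $\Gh$ in place of $G$ (Theorem~\ref{thm:GGL}). Fourth, we determine what knowledge of $G$ is worth. It cannot improve the exponent of the Hausdorff rate (Theorem~\ref{thm:lower}), but under the learning with errors assumption it saves a superpolynomial amount of computation (Theorem~\ref{thm:hard}).

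Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. The estimator and the statistical results are in Section~\ref{sec:main}. Section~\ref{sec:comp} concerns running time, and Section~\ref{sec:summary} lists what remains open. The longer proofs are in the appendices.

\section{Related work}\label{sec:related}

Three lines of work are closest to ours. The first concerns manifolds with no symmetry. The minimax Hausdorff rate for $C^\beta$ manifolds is $N^{-\beta/d}$ up to logarithms \cite{AL}, and minimax rates for eigenpairs of weighted Laplacians are studied in \cite{GLV,CD}. These results are designed for fixed $d$.

The second line assumes that the group is given. Besides \cite{LS,GGL}, it includes the independent work of Hoyos and Kileel \cite{HK}, the invariant kernels of Vigder et al.\ \cite{Vigder}, which produce operators on $\M/G$, and the regression bounds of Tahmasebi and Jegelka \cite{TJ}.

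The third line learns the group. Lie PCA \cite{LiePCA} computes its Lie algebra from tangent spaces. The sample complexity analysis there takes the tangent spaces as given, and in practice they come from local fits. LieDetect \cite{LieDetect} builds on this to identify a representation from a sample of one orbit. In regression, Christie and Aston \cite{CA} reach the known-group rate by selecting from a finite cover of the space of closed subgroups, and we borrow that device. Soleymani et al.\ \cite{STJJ} give an efficient method for subgroups of bounded index in a known finite group. These regression guarantees concern an average error. We know of no earlier result that recovers a manifold or its spectrum under an unknown group with polynomial dependence on the dimension.

Several of our tools come from elsewhere. The count of subgroups in Lemma~\ref{lem:groups} adapts the subproduct argument of Erd\H{o}s and R\'enyi \cite{ER}. The proof of rigidity uses the fact that a random walk whose entropy grows slowly has nearly the same law at consecutive times \cite{KV,BDKY}, and its aim is reminiscent of self-correction \cite{BLR}. The hardness proof follows the reductions from lattice problems to continuous learning problems in \cite{CLWE,GVV}; see \cite{KWW} for hardness of supervised learning on manifolds.

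\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and an integer $\beta\ge2$ are given. The letters $C$ and $c$ denote large and small positive constants that depend \emph{only on $\beta$}. We write $\B$ for the closed unit ball of $\R^n$, $\norm{\cdot}$ for Euclidean and operator norms, and $e^{\pm t}$ for a number in $[e^{-t},e^t]$. The unitary groups of \cite{GGL} are included by identifying $\mathbb C^k$ with $\R^{2k}$.

\subsection{Regular manifolds}

\begin{definition}\label{def:regular}
Let $\M\subset\B$ be a smooth, compact, connected submanifold without boundary, of positive dimension, and let $\kappa\ge1$. We call $\M$ \emph{$\kappa$-regular} if there is a $C^\beta$ map $\psi:\{x:\dist(x,\M)<1/\kappa\}\to\M$ that is the identity on $\M$ and satisfies $\norm{D^j\psi}\le\kappa$ for $1\le j\le\beta$.
\end{definition}

Every such submanifold is $\kappa$-regular for some $\kappa$. Regularity implies
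\begin{equation}\label{eq:federer}
\dist(z-y,T_y\M)\le\tfrac\kappa2\norm{z-y}^2,\qquad y,z\in\M.
\end{equation}
Indeed, this is trivial if $\norm{z-y}\ge2/\kappa$, and otherwise it is Taylor's formula for $\psi$ on the segment $[y,z]$. Hence $\M$ has reach at least $1/\kappa$ \cite[Theorem~4.18]{Federer}, and its second fundamental form is bounded by $\kappa$. In particular,
\begin{equation}\label{eq:geodesic}
\norm{\exp_y(sv)-y-sv}\le\kappa s^2/2\qquad\text{for unit }v\in T_y\M.
\end{equation}
The nearest point projection $\pi$ onto $\M$ is smooth where $\dist(x,\M)<1/\kappa$, with
\begin{equation}\label{eq:dpi}
D\pi(x)=(I-S_x)^{-1}P_{\pi(x)},\qquad\norm{S_x}\le\kappa\dist(x,\M).
\end{equation}
Here $P_y$ is the orthogonal projection onto $T_y\M$, and $S_x$ is the shape operator of the normal vector $x-\pi(x)$ \cite{LeSt}.

We denote the volume measure of $\M$, scaled to have mass one, by $\omega_\M$. The eigenvalues of $\Delta_\M$ are $0=\lambda_0(\M)<\lambda_1(\M)\le\cdots$. The next two lemmas compare nearby manifolds.

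\begin{lemma}\label{lem:proj}
Let $\M,\M'$ be $\kappa$-regular and of equal dimension, and suppose that $\sup_{\M}\dist(\cdot,\M')\le u\le c/(n\kappa)$. Then the nearest point projection $\pi:\M\to\M'$ is a diffeomorphism, and $\norm{D\pi\,v}=e^{\pm C\kappa u}\norm v$ for tangent vectors $v$. Consequently $d_H(\M,\M')\le u$, and $\pi_*\omega_\M$ has density $e^{\pm Cn\kappa u}\in[1/2,2]$ with respect to $\omega_{\M'}$.
\end{lemma}

\begin{lemma}\label{lem:interp}
Let $\M,\M'$ be $\kappa$-regular with $u=\sup_\M\dist(\cdot,\M')<1/\kappa$. Let $K\ge1$ and $\kappa^2Kr\le c$. If $y,z\in\M$ and $\norm{y-z}\le r$, then
\[
\dist(y,\M')\le2\kappa\dist(z,\M')+\frac{u+C(\kappa^2Kr)^\beta}{K}.
\]
\end{lemma}

\subsection{Closed subgroups and their orbits}

For $0<s\le1$, an $s$-separated subset of the unit ball of a $k$-dimensional normed space has at most $(3/s)^k$ points. Covering a closed subgroup $G\subset O(n)$, or one of its orbits in $\B$, by balls of equal measure therefore gives
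\begin{equation}\label{eq:haar}
\eta_G\{A:\norm{A-I}\le s\}\ge(s/3)^{n^2},\qquad \eta_G\{A:\norm{Ax-x}\le s\}\ge(s/3)^n.
\end{equation}
We need a rough count of the subgroups at a given resolution. Any bound with a polynomial exponent would serve.

\begin{lemma}\label{lem:groups}
For $0<\sigma\le1/2$, the closed subgroups of $O(n)$ can be divided into at most $\exp(Cn^4\log^2(n/\sigma))$ classes, such that two groups in one class are at Hausdorff distance at most $\sigma$.
\end{lemma}

Lemmas~\ref{lem:proj}--\ref{lem:groups} are proved in Appendix~\ref{app:lemmas}. The amount of symmetry of a manifold is measured as follows.

\begin{definition}
If $\M$ is $G$-invariant, its \emph{orbit mass} at scale $r$ is
\[
m_{\M,G}(r)=\inf_{x\in\M}\omega_\M\{y:\dist(y,G\cdot x)\le r\}.
\]
\end{definition}

If the action is free, then $\M\to\M/G$ is a submersion onto a compact manifold, so $m_{\M,G}(r)$ is of order $r^{d-d_G}$. If it is transitive, then $m_{\M,G}\equiv1$. If $G$ has a fixed point on $\M$, then $m_{\M,G}(r)$ is of order $r^d$. Theorem~\ref{thm:lower} shows that this dependence on the smallest orbits is unavoidable in Hausdorff distance, even when $G$ is known.

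We call $r$ a \emph{small scale} if
\begin{equation}\label{eq:small}
0<r\le1/e\quad\text{and}\quad(n\kappa)^4r\ell\le c_0,\qquad\text{where }\ell=\log(1/r),
\end{equation}
and $c_0=c_0(\beta)$ is sufficiently small. In that case $\log(n\kappa)\le\ell$.

\section{Learning with an unknown group}\label{sec:main}

\subsection{Rigidity of invariant manifolds}

If two manifolds share a group, then the distance from a point of one to the other is constant along orbits, and one point per orbit suffices to compare them. The following theorem is a substitute for this fact when the groups differ. We call $(\M,G)$ a \emph{regular pair} if $\M$ is $\kappa$-regular and $G\subset O(n)$ is a closed subgroup that preserves it.

\begin{theorem}\label{thm:rigid}
Let $(\M_1,G_1)$ and $(\M_2,G_2)$ be regular pairs. Let $0<\rho\le1$, let $T\ge2n^2\log(3/\rho)+1$ be an integer, and put $K=4\sqrt n\,(T+1)$. Suppose that $K\rho<1/(6\kappa\sqrt n)$, and that for $\{i,j\}=\{1,2\}$,
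\begin{equation}\label{eq:orbitwise}
\eta_{G_i}\{A:\dist(Ax,\M_j)>\rho\}\le\frac1{4nT}\qquad\text{for every }x\in\M_i.
\end{equation}
Then $\dim\M_1=\dim\M_2$ and $d_H(\M_1,\M_2)\le K\rho$.
\end{theorem}

The exceptional fraction in \eqref{eq:orbitwise} is only polynomially small. An argument based on the volume of a ball would need it to be exponentially small in the dimension of the orbits. The idea of the proof is to apply random elements of $G_1$ and $G_2$ alternately. This keeps a point of $\M_i$ near both manifolds, provided that the first move belongs to $G_i$. Within $T$ moves the product has largely forgotten which group moved first. So a single orthogonal matrix carries any $n+1$ points of $\M_1\cup\M_2$ close to $\M_2$. If the manifolds were apart somewhere, these points could be chosen to span one direction too many.

We use the theorem in the following form, which also exploits smoothness.

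\begin{corollary}\label{cor:rigid}
Let $(\M_1,G_1)$ and $(\M_2,G_2)$ be regular pairs, let $r$ be a small scale, and let $r^\beta\le\delta\le r$. Put $T=\lceil4\beta n^2\ell\rceil$ and $K=4\sqrt n\,(T+1)$. If
\[
\omega_{\M_i}\{x:\dist(x,\M_j)>\delta\}\le\frac{m_{\M_i,G_i}(r)}{4nT}\qquad\text{for }\{i,j\}=\{1,2\},
\]
then $\dim\M_1=\dim\M_2$ and $d_H(\M_1,\M_2)\le4\kappa K\delta+C(\kappa^2Kr)^\beta$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:rigid}.

\subsection{The estimator}

The estimator has three parameters: $\kappa$, a small scale $r$, and a mass level $m_0>0$. With $C_0=C_0(\beta)\ge1$ fixed in Appendix~\ref{app:main}, put
\begin{equation}\label{eq:params}
\sigma=r^\beta,\qquad\delta=C_0(\kappa^2r)^\beta,\qquad T=\lceil4\beta n^2\ell\rceil,\qquad\theta=\frac{m_0}{8nT}.
\end{equation}
A regular pair $(\M',G')$ is \emph{admissible} if $m_{\M',G'}(r)\ge m_0$. Its \emph{type} consists of $\dim\M'$ and the class of $G'$ in Lemma~\ref{lem:groups}. There are at most $\exp(Cn^4\ell^2)$ types. For each type, we fix in advance a finite list of admissible pairs of that type, such that the manifold of every admissible pair of that type is within Hausdorff distance $\sigma$ of a listed one. This is possible because the compact subsets of $\B$ form a totally bounded space. The estimator is the finite search in Algorithm~\ref{alg}.

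\begin{algorithm}
\caption{Estimating a manifold and a group}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Points $x_1,\ldots,x_N\in\R^n$ and parameters $\kappa,r,m_0$.
\State From each list take the first pair $(\M',G')$, if any, with $\dist(x_i,\M')\le2\sigma$ for all $i\le N/2$. Call these pairs \emph{candidates}.
\State Call a candidate a \emph{survivor} if $\dist(x_i,\M')\le2\delta$ for all $i>N/2$.
\State Return the first survivor $(\Mh,\Gh)$ such that
\[
\omega_{\Mh}\{x:\dist(x,\M')>4\delta\}\le2\theta\qquad\text{for every survivor }(\M',G').
\]
Report failure if there is none.
\end{algorithmic}
\end{algorithm}

Step~2 ensures that most of $\M$ lies near $\Mh$. Step~3 supplies the converse, which held-out points cannot test, by choosing a survivor that is almost contained in all the others.

\subsection{Recovery of the manifold and its spectrum}

We observe $x_1,\ldots,x_N$, where the pairs $(x_i,y_i)$ are i.i.d., $\norm{x_i-y_i}\le r^\beta$, and $y_i$ has a law $\mu$ on $\M$ with $\mu\ge a\,\omega_\M$ for some $a\in(0,1]$. The sample is \emph{noiseless} if $x_i=y_i$.

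\begin{theorem}\label{thm:main}
Let $(\M,G)$ be a regular pair, $r$ a small scale, and $0<\alpha<1$. Suppose that $m_{\M,G}(r)\ge m_0$ and
\begin{equation}\label{eq:N}
N\ge\frac{C\,n^3\ell\,\big(n^4\ell^2+\log(1/\alpha)\big)}{a\,m_0}.
\end{equation}
With probability at least $1-\alpha$, Algorithm~\ref{alg} returns a pair with the following properties, where
\begin{equation}\label{eq:h}
h=h(r)=C\,(n^3\kappa^3r\ell)^\beta.
\end{equation}
\begin{enumerate}
\item $d_H(\Mh,\M)\le h$, and the nearest point projection $\pi:\M\to\Mh$ is a diffeomorphism.
\item $\lambda_k(\Mh)=e^{\pm Cn\kappa h}\lambda_k(\M)$ for every $k$.
\item Let $\hat\phi$ be an eigenfunction of $\Delta_{\Mh}$ of unit norm in $L^2(\omega_{\Mh})$, with eigenvalue $\hat\lambda>0$, and let $0<t\le1$. Then $\hat\phi\circ\pi$ is within $Cn\kappa h/t$, in $L^2(\omega_\M)$, of the span of the eigenfunctions of $\Delta_\M$ with $|\lambda_k(\M)-\hat\lambda|<t\hat\lambda$.
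\end{enumerate}
\end{theorem}

The algorithm is given neither $G$ nor $d$. The parameters $r$ and $m_0$ can also be chosen from the data.

\begin{corollary}\label{cor:rate}
There is an estimator, depending only on $n,\beta,\kappa,a$, with the following property. Let $(\M,G)$ be a regular pair with $m_{\M,G}(s)\ge(s/R)^q$ for all $0<s\le1$, where $q,R\ge1$. From $N\ge3$ noiseless samples, with probability at least $1-1/N$, conclusions 1--3 of Theorem~\ref{thm:main} hold with
\[
h=C\,(n^3\kappa^3R\log N)^\beta\Big(\frac{n^7\log^3N}{aN}\Big)^{\beta/q},
\]
provided that this number is at most $c\,(n\kappa)^{-\beta}$.
\end{corollary}

The proofs are in Appendix~\ref{app:main}. For free actions, Corollary~\ref{cor:rate} gives \eqref{eq:informal}. For transitive actions, Theorem~\ref{thm:main} applies with $m_0=1$. Thus a $\kappa$-regular orbit of an arbitrary unknown compact group is learned to accuracy $h\le1/2$ from $O(a^{-1}n^7\log^3(n\kappa/h))$ samples, without any tangent information.

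\begin{remark}
We do not claim that $\Gh$ is close to $G$, and no estimator could guarantee this. For example, $SU(2)$ and $O(4)$ both act transitively on $S^3$. Conclusion~1 does show that each element of $\Gh$ moves $\M$ by at most $2h$ in Hausdorff distance. The next theorem shows that $\Gh$ can do the work of $G$.
\end{remark}

\subsection{Convergence of the graph Laplacian with the learned group}

For $x\in\B$, let
\[
\tilde L_\infty f(x)=f(x)-\frac{\int e^{-\norm{x-y}^2/\epsilon}f(y)\,d\omega_\M(y)}{\int e^{-\norm{x-y}^2/\epsilon}\,d\omega_\M(y)}
\]
be the graph Laplacian of an infinite uniform sample. It involves neither the data nor the group, and for smooth $f$ one has $\frac4\epsilon\tilde L_\infty f=\Delta_\M f+O(\epsilon)$ on $\M$ \cite{singer}. We bound the remaining, statistical, part of the error.

\begin{theorem}\label{thm:GGL}
Under the hypotheses of Theorem~\ref{thm:main}, form $\tilde L_{\Gh}$ as in \eqref{eq:GGL} from a second, independent sample $X'$ of $N$ points with law $\omega_\M$. Let $f:\B\to\R$ be $1$-Lipschitz, and let $\max\{h,nr^2\ell\}\le\epsilon\le1/(n\kappa)$. With probability at least $1-2\alpha$,
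\[
\sup_{x\in\M\cup\Gh\cdot X'}\frac4\epsilon\big|\tilde L_{\Gh}f(x)-\tilde L_\infty f(x)\big|\le C\,\frac{n\ell+\log(N/\alpha)}{\sqrt{N\epsilon\,m_0}}+\frac{Ch}{\epsilon^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:GGL}. To compare with \eqref{eq:known}, fix a smooth $\M$ with a free action, and take $\beta=7$, $m_0=(r/R)^q$ and $\epsilon=nr^2\ell$. Then $h/\epsilon^2=o(\epsilon)$ as $\epsilon\to0$. Whenever \eqref{eq:N} holds, we obtain
\[
\frac4\epsilon\tilde L_{\Gh}f=\Delta_\M f+O\Big(\frac{\ell^{q/4}\,(\ell+\log(N/\alpha))}{N^{1/2}\epsilon^{1/2+q/4}}\Big)+O(\epsilon)
\]
uniformly on $\M$. Up to logarithms, \eqref{eq:N} asks for $N\gtrsim\epsilon^{-q/2}$, which is less than is needed for the variance term in \eqref{eq:known} to vanish.

\subsection{Comparison with a known group}

The orbit mass is also the obstruction for an estimator that is given $G$. This holds near every individual pair, and not only in the worst case.

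\begin{theorem}\label{thm:lower}
Let $(\M,G)$ be a regular pair with $\M\subset\frac12\B$. Regard it as a pair in $\R^{n+1}$, with $G$ fixing the last coordinate. Suppose that $0<r\le1$ and $m_{\M,G}(r)<1/(2N)$. Then there are a $2\kappa$-regular $G$-invariant manifold $\M'\subset\R^{n+1}$ and a law $\mu'\ge\omega_{\M'}/2$ on it, such that
\begin{enumerate}
\item $m_{\M',G}(2s)\ge m_{\M,G}(s)/2$ for all $s>0$;
\item every estimator based on $N$ noiseless samples has Hausdorff error at least $c\,(r/(n\kappa))^\beta$, with probability at least $1/4$, under $(\M,\omega_\M)$ or under $(\M',\mu')$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Up to polynomial factors in $n,\kappa,\ell$ and $1/a$, in both the accuracy and the sample size, accuracy $r^\beta$ thus requires $1/m_{\M,G}(r)$ samples when $G$ is known, and that many suffice when it is not.

\section{Computational complexity}\label{sec:comp}

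Algorithm~\ref{alg} is an exhaustive search. We now show that, under a cryptographic assumption, no algorithm with its guarantees runs in time polynomial in $n$.

Put $P=2^{\lceil\log^2k\rceil}$ and $p=P^{\beta+2}$, and let $\s$ be uniform in $\{0,1\}^k$. By the \emph{learning with errors (LWE) assumption} we mean that no randomized polynomial-time algorithm distinguishes, with constant advantage, polynomially many independent pairs
\begin{equation}\label{eq:LWE}
\big(u_i,\ b_i=\ip{\s}{u_i}/p+e_i\bmod1\big),\qquad u_i\sim\mathrm{Unif}\{0,\ldots,p-1\}^k,
\end{equation}
from pairs in which $b_i$ is uniform and independent of $u_i$. Here $e_i$ is a centered Gaussian with standard deviation $P^{-\beta-1}$. This is the problem of \cite{Regev} with a binary secret and a quasi-polynomial modulus; see \cite{BLPRS} for its relation to worst-case lattice problems. Algorithms may read any polynomial number of digits of their real inputs.

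\begin{theorem}\label{thm:hard}
Assume LWE, and fix an integer $B\ge1$. Consider regular pairs with $n=2k+2$, $d=k$ and $\kappa=k^C$, in which $G$ is a $(k-1)$-dimensional torus acting freely and $m_{\M,G}(r)\ge r/(30B)$ for $r\le1$. No polynomial-time algorithm approximates $\lambda_1(\M)$ within a factor $B$, with probability at least $2/3$, for all such pairs and all noiseless samples from laws $\mu\ge\omega_\M/2$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. By Corollary~\ref{cor:rate} with $q=1$, polynomially many samples determine all eigenvalues of these manifolds to within one percent. Moreover, the instances in the proof are easy when $G$ is given: with high probability, a single sample then identifies $\M$ up to a superpolynomially small error.

\section{Summary and future work}\label{sec:summary}

We have shown that the reduction of dimension found in \cite{GGL} is a property of the data manifold, and is available to an observer who does not know the group. It extends to the Hausdorff distance and to the whole spectrum, with constants polynomial in the dimension. Up to such constants and logarithms, what knowledge of the group saves is computation.

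We have not optimized the powers of $n$ and $\ell$, and we do not know whether adaptation must cost a logarithmic factor. It would also be useful to find natural classes of groups for which the search can be done efficiently. Theorem~\ref{thm:hard} uses tori of large rank and does not address semisimple groups.

\appendix

\section{Proofs of Lemmas \ref{lem:proj}--\ref{lem:groups}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
We may assume $u>0$. Let $v\in T_y\M$ be a unit vector, $s=\sqrt{u/\kappa}\ge u$, and $z=\exp_y(sv)$. By \eqref{eq:geodesic}, $\norm{\pi(z)-\pi(y)-sv}\le5u/2$. Also $\norm{\pi(z)-\pi(y)}\le3s$. Applying \eqref{eq:federer} to $\M'$ gives $s\dist(v,T_{\pi(y)}\M')\le9u/2+5u/2$, that is,
\begin{equation}\label{eq:angle}
\dist(v,T_{\pi(y)}\M')\le7\sqrt{\kappa u}.
\end{equation}
So the projection of $v$ onto $T_{\pi(y)}\M'$ has squared length at least $1-49\kappa u$. With \eqref{eq:dpi}, this proves the bound on $D\pi$. Hence $\pi$ is a local diffeomorphism. Its image is open and closed, so it is onto.

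Suppose that $\pi(y)=\pi(z)$ with $y\ne z$. Then $\norm{z-y}\le2u$, and the unit vector along $z-y$ is orthogonal to $T_{\pi(y)}\M'$. By \eqref{eq:federer} this vector is within $\kappa u$ of $T_y\M$. By \eqref{eq:angle} it is then within $\kappa u+7\sqrt{\kappa u}<1$ of $T_{\pi(y)}\M'$, a contradiction. Finally, the Jacobian of $\pi$ and the ratio of the total volumes are both $e^{\pm Cn\kappa u}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\psi,\psi'$ be the maps of Definition~\ref{def:regular}. For $x$ in the domain of $\psi'$, the segment to the nearest point of $\M'$ stays in that domain, so
\[
\dist(x,\M')\le\norm{x-\psi'(x)}\le2\kappa\dist(x,\M').
\]
Assume $y\ne z$, and let $v$ be the unit vector along $y-z$. For $0\le t<1/\kappa$ put $g(t)=\psi(z+tv)$ and $w(t)=g(t)-\psi'(g(t))$. Since $g(t)\in\M$, we have $\norm w\le2\kappa u$. The chain rule gives $\norm{w^{(\beta)}}\le C\kappa^{\beta+1}$. On any interval $[0,b]$,
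\[
\sup\norm{w'}\le C_1\big(b^{-1}\sup\norm w+b^{\beta-1}\sup\norm{w^{(\beta)}}\big),\qquad C_1=C_1(\beta)\ge1.
\]
This follows by applying Taylor's formula, and the equivalence of norms on polynomials of degree less than $\beta$, to $\ip{w}{e}$ for each unit vector $e$. Take $b=2C_1\kappa Kr$, which lies in $[r,1/\kappa)$. As $g(0)=z$ and $g(\norm{y-z})=y$,
\[
\dist(y,\M')\le\norm{w(0)}+r\sup\norm{w'}\le2\kappa\dist(z,\M')+u/K+C\kappa^{2\beta}K^{\beta-1}r^\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
Put $s=\sigma/8$ and $L=\lceil n^2\log_2(3/s)\rceil$, and fix a closed subgroup $G$. For measurable $U\subset G$, Fubini's theorem gives
\[
\int_G\eta_G\big(G\setminus(U\cup UA)\big)\,d\eta_G(A)=(1-\eta_G(U))^2.
\]
Start from $U_0=\{A\in G:\norm{A-I}\le s\}$. We can thus choose $A_1,\ldots,A_L\in G$ so that the sets $U_j=U_{j-1}\cup U_{j-1}A_j$ satisfy
\[
1-\eta_G(U_L)\le(1-\eta_G(U_0))^{2^L}\le1/e,
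\]
where the last step uses \eqref{eq:haar}. For each $A\in G$, the sets $U_L$ and $AU_L^{-1}$ have measure above $1/2$ and so intersect. Hence $G=U_LU_L$.

Now $U_L=U_0\Pi$, where $\Pi=\{A_1^{e_1}\cdots A_L^{e_L}:e_j\in\{0,1\}\}$. Therefore $d_H(G,\Pi\Pi)\le2s$. Round each $A_j$ to a fixed $(s/L)$-net of $O(n)$ with at most $(3L/s)^{n^2}$ points. This moves each element of $\Pi\Pi$ by at most $2s$. Two groups with the same rounded tuple are thus within $8s$ of each other, and there are at most $(3L/s)^{n^2L}$ tuples.
\end{proof}

\section{Proofs of Theorem \ref{thm:rigid} and Corollary \ref{cor:rigid}}\label{app:rigid}

Put $\gamma=1/(4nT)$ and $s_0=1/(6\kappa\sqrt n)$. We first show that a few points of $\M_1\cup\M_2$ can be moved together into a neighborhood of either manifold. We then show that certain configurations do not fit in such a neighborhood.

\subsection{The alternating random walk}

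\begin{lemma}\label{lem:walk}
Under the hypotheses of Theorem~\ref{thm:rigid}, let $F\subset\M_1\cup\M_2$ have at most $n+1$ points. Then there is $Q\in O(n)$ such that $\dist(Qx,\M_i)\le(T+1)\rho$ for all $x\in F$ and $i=1,2$.
\end{lemma}

\begin{proof}
Write $[t]=1$ for odd $t$ and $[t]=2$ for even $t$. Let $A_0$ be uniform on $\{A\in O(n):\norm{A-I}\le\rho\}$. For $t\ge1$, let $A_t$ have law $\eta_{G_{[t]}}$. Take all these matrices independent, and put $Q_t=A_0A_1\cdots A_t$. Note that $A_t$ acts first on a vector.

\emph{Points stay near both manifolds.} We claim that for $t\ge1$ and $x\in\M_{[t]}$, the point $A_1\cdots A_tx$ is within $t\rho$ of both $\M_1$ and $\M_2$ with probability at least $1-t\gamma$. For $t=1$ this is \eqref{eq:orbitwise}, since $A_1x\in\M_1$. For $t>1$, with probability at least $1-\gamma$ the point $A_tx$ is within $\rho$ of some $x'\in\M_{[t-1]}$. Conditioning on $A_t$ and applying the claim for $t-1$ to $x'$ completes the induction.

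Let $\mathcal B_x$ be the set of $Q\in O(n)$ with $\max_i\dist(Qx,\M_i)>(T+1)\rho$. The matrix $A_0$ moves points of $\B$ by at most $\rho$, so
\begin{equation}\label{eq:stay}
\Pr(Q_t\in\mathcal B_x)\le T\gamma\qquad\text{for }1\le t\le T,\ x\in\M_{[t]}.
\end{equation}

\emph{Two consecutive laws overlap.} Let $f_t$ be the density of $Q_t$ with respect to $\eta_{O(n)}$, and put $E_t=\int f_t\log f_t$. The densities are bounded, $E_t\ge0$ by Jensen's inequality, and $E_0\le n^2\log(3/\rho)$ by \eqref{eq:haar}. We have
\[
f_t(Q)=\int f_{t-1}(QA^{-1})\,d\eta_{G_{[t]}}(A).
\]
Thus $f_t$ is invariant under right multiplication by $G_{[t]}$, and every function with this invariance has the same integral against $f_{t-1}$ as against $f_t$. Applying this to the indicator of $\{f_t=0\}$ and then to $\log f_t$ gives
\[
\int f_{t-1}\log\frac{f_{t-1}}{f_t}=E_{t-1}-E_t.
\]
The sum of these relative entropies over $2\le t\le T$ is at most $E_0$. One of them is therefore at most $E_0/(T-1)\le1/2$. For that $t$, Pinsker's inequality shows that the laws of $Q_{t-1}$ and $Q_t$ differ by at most $1/2$ on every event.

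\emph{Conclusion.} Partition $F$ into $F'\subset\M_{[t-1]}$ and $F''\subset\M_{[t]}$. Use \eqref{eq:stay} at time $t$ for $F''$. Use it at time $t-1$ for $F'$, and transfer the single event $\bigcup_{x\in F'}\mathcal B_x$ to time $t$. This gives
\[
\Pr\Big(Q_t\in\bigcup_{x\in F}\mathcal B_x\Big)\le\frac12+|F|\,T\gamma\le\frac12+\frac{n+1}{4n}<1.\qedhere
\]
\end{proof}

\subsection{Configurations with one direction too many}

\begin{lemma}\label{lem:flat}
Let $\M$ be $\kappa$-regular of dimension $d$, and let $0<s\le s_0$. Let $e_1,\ldots,e_{d+1}$ be orthonormal, and let $z_0,\ldots,z_{d+1}\in\R^n$ satisfy $\norm{z_j-z_0-se_j}\le\kappa s^2/2$ for $j\ge1$. Then $\max_j\dist(z_j,\M)>s/(4\sqrt n)$.
\end{lemma}

\begin{proof}
Otherwise choose $z_j'\in\M$ with $\norm{z_j'-z_j}\le s/(4\sqrt n)$. Then $\norm{z_j'-z_0'}\le2s$. The span of the $e_j$ contains a unit vector $w$ orthogonal to $T_{z_0'}\M$. Since $d+1\le n$, some $j$ has $|\ip w{e_j}|\ge1/\sqrt n$. By \eqref{eq:federer},
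\[
\frac s{\sqrt n}\le|\ip w{z_j'-z_0'}|+\frac s{2\sqrt n}+\frac{\kappa s^2}2\le\frac s{2\sqrt n}+\frac52\kappa s^2.
\]
This forces $s\ge1/(5\kappa\sqrt n)>s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
By symmetry we may assume that $d=\dim\M_2\le\dim\M_1$. The hypothesis of Lemma~\ref{lem:flat} on the points $z_j$ is preserved by orthogonal maps, and there are $d+2\le n+1$ of them. Lemmas~\ref{lem:walk} and~\ref{lem:flat} therefore give the following statement:
\begin{quote}
If $\M_1\cup\M_2$ contains such a configuration with $s\le s_0$, then $s<K\rho$.
\end{quote}

Suppose that $\dim\M_1>d$. Take $z_0\in\M_1$, orthonormal $e_1,\ldots,e_{d+1}\in T_{z_0}\M_1$, and $z_j=\exp_{z_0}(s_0e_j)$. By \eqref{eq:geodesic} this is such a configuration, so $s_0<K\rho$, contrary to assumption. Hence the dimensions agree.

Next let $x\in\M_1$ have $s=\dist(x,\M_2)\in(0,s_0]$, and let $z_0$ be its nearest point in $\M_2$. Take an orthonormal basis $e_1,\ldots,e_d$ of $T_{z_0}\M_2$, and put $z_j=\exp_{z_0}(se_j)\in\M_2$. Complete the configuration with $z_{d+1}=x$ and the unit normal $e_{d+1}=(x-z_0)/s$. We conclude that $s<K\rho$.

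So the continuous function $\dist(\cdot,\M_2)$ on $\M_1$ omits the interval $[K\rho,s_0]$. By \eqref{eq:orbitwise}, it takes a value that is at most $\rho$. As $\M_1$ is connected, it is below $K\rho$ everywhere. Exchanging the two manifolds finishes the proof.
\end{proof}

\subsection{From volume to orbits}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
Fix $x\in\M_i$. Let $V=\{y\in\M_i:\dist(y,G_i\cdot x)\le r\}$ and $Z=\{y\in\M_i:\dist(y,\M_j)>\delta\}$. Both $V$ and $\omega_{\M_i}$ are $G_i$-invariant, so
\[
\int_V\eta_{G_i}\{A:Ay\in Z\}\,d\omega_{\M_i}(y)=\omega_{\M_i}(V\cap Z)\le\gamma\,\omega_{\M_i}(V).
\]
Hence the integrand is at most $\gamma$ at some $y\in V$. It is constant on orbits, so we may take $\norm{y-x}\le r$. We have shown that, outside a set of $A\in G_i$ of measure at most $\gamma$,
\begin{equation}\label{eq:neighbor}
\norm{Ax-Ay}\le r,\qquad Ay\in\M_i,\qquad\dist(Ay,\M_j)\le\delta.
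\end{equation}

Our choice of $T$ satisfies $T\ge2n^2\log(3/\rho)+1$ for all $\rho\ge r^\beta$, and $K\le Cn^{5/2}\ell$. By \eqref{eq:neighbor}, hypothesis \eqref{eq:orbitwise} holds with $\rho=2r$. By \eqref{eq:small}, $2Kr<s_0$. Theorem~\ref{thm:rigid} shows that the dimensions agree and that $u=d_H(\M_1,\M_2)<s_0$.

We may now apply Lemma~\ref{lem:interp}, with $2K$ in place of $K$, to the points in \eqref{eq:neighbor}. It shows that \eqref{eq:orbitwise} also holds with
\[
\rho=2\kappa\delta+\frac{u+C(\kappa^2Kr)^\beta}{2K}\ge r^\beta.
\]
Then $u\le K\rho$. This follows from Theorem~\ref{thm:rigid} if $K\rho<s_0$, and is trivial otherwise. Moving $u/2$ to the left side gives the claim.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rate}}\label{app:main}

\subsection{One candidate is accurate}

Take a maximal $r$-separated subset of $\M$. It has at most $(3/r)^n$ points. For each such point $z$, the probability that no $y_i$ with $i\le N/2$ lies within $r$ of $G\cdot z$ is at most $\exp(-am_0\lfloor N/2\rfloor)$. By \eqref{eq:N}, with probability at least $1-\alpha/2$, every point of $\M$ is therefore within $2r$ of
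\[
Y=\{Ay_i:A\in G,\ i\le N/2\}\subset\M.
\]
We work on this event.

The pair $(\M,G)$ is admissible. The list of its type contains a manifold within $\sigma$ of $\M$, and thus within $2\sigma$ of every $x_i$. So this list yields a candidate $(\M_*,G_*)$, with $\dim\M_*=\dim\M$ and $d_H(G_*,G)\le\sigma$.

For $i\le N/2$ we have $\dist(y_i,\M_*)\le3\sigma$. Approximating $A\in G$ by an element of $G_*$, which preserves $\M_*$, shows that all of $Y$ is within $4\sigma$ of $\M_*$. Hence $u=\sup_\M\dist(\cdot,\M_*)\le2r+4\sigma<1/\kappa$. Lemma~\ref{lem:interp}, with $K=2$ and $2r$ in place of $r$, improves this to
\[
u\le8\kappa\sigma+u/2+C(\kappa^2r)^\beta.
\]
We fix $C_0$ in \eqref{eq:params} so that this implies $u\le\delta$. By \eqref{eq:small}, $\sigma\le\delta\le r/5$. Lemma~\ref{lem:proj} now gives
\begin{equation}\label{eq:good}
d_H(\M,\M_*)\le\delta,\qquad\omega_{\M_*}(S)\le2\,\omega_\M(\pi_0^{-1}S)\quad\text{for Borel }S\subset\M_*,
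\end{equation}
where $\pi_0:\M\to\M_*$ is the nearest point projection. Every $x_i$ is within $\delta+\sigma\le2\delta$ of $\M_*$, so this candidate survives.

\subsection{The output is accurate}

Condition on the first half of the sample. This fixes the candidates, of which there are at most $\exp(Cn^4\ell^2)$. A candidate $(\M',G')$ is rejected if $\dist(y_i,\M')>3\delta$ for some $i>N/2$. So a candidate that violates
\begin{equation}\label{eq:survivor}
\omega_\M\{y:\dist(y,\M')>3\delta\}\le\theta
\end{equation}
survives with probability at most $e^{-a\theta N/2}$. By \eqref{eq:N} and a union bound, all survivors satisfy \eqref{eq:survivor} with probability at least $1-\alpha/2$. We work on this event as well.

The map $\pi_0$ moves points by at most $\delta$. Hence \eqref{eq:good} and \eqref{eq:survivor} show that $(\M_*,G_*)$ meets the condition in Step~3. The algorithm therefore returns some pair $(\Mh,\Gh)$. Its condition in Step~3, applied with $\M'=\M_*$, gives
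\[
\omega_{\Mh}\{x:\dist(x,\M)>5\delta\}\le\omega_{\Mh}\{x:\dist(x,\M_*)>4\delta\}\le2\theta=\frac{m_0}{4nT}.
\]
The corresponding bound with $\M$ and $\Mh$ exchanged follows from \eqref{eq:survivor}. Both pairs have orbit mass at least $m_0$ at scale $r$. Corollary~\ref{cor:rigid}, with $5\delta$ in place of $\delta$, yields $\dim\Mh=\dim\M$ and
\[
d_H(\Mh,\M)\le20\kappa K\delta+C(\kappa^2Kr)^\beta\le C(n^3\kappa^3r\ell)^\beta.
\]
By \eqref{eq:small}, $h\le c/(n\kappa)$. So Lemma~\ref{lem:proj} applies, and conclusion~1 follows.

\subsection{Eigenvalues and eigenfunctions}

Identify functions on $\Mh$ with functions on $\M$ through $\pi$. By Lemma~\ref{lem:proj}, the two squared $L^2$ norms agree up to a factor $e^{\pm C\zeta}$, where $\zeta=n\kappa h$. So do the two Dirichlet forms $\mathcal E(f,f)=\int\norm{\nabla f}^2d\omega$. The min--max principle gives conclusion~2.

If two nonnegative quadratic forms differ by a relative error $C\zeta$, then their bilinear forms differ by at most $C\zeta$ times the product of the seminorms. For $f=\hat\phi\circ\pi$ and $g\in H^1(\M)$, the eigenvalue equation on $\Mh$ thus gives
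\[
|\mathcal E(f,g)-\hat\lambda\ip fg|\le C\zeta\,\hat\lambda^{1/2}\big(\mathcal E(g,g)+\hat\lambda\ip gg\big)^{1/2},
\]
with all forms taken on $\M$. Expand $f=\sum f_k\phi_k$ in orthonormal eigenfunctions of $\Delta_\M$, and choose $g=\sum\frac{\lambda_k-\hat\lambda}{\lambda_k+\hat\lambda}f_k\phi_k$. We obtain
\[
\sum_k\frac{(\lambda_k-\hat\lambda)^2}{\lambda_k+\hat\lambda}\,|f_k|^2\le C\zeta^2\hat\lambda.
\]
When $|\lambda_k-\hat\lambda|\ge t\hat\lambda$, the coefficient of $|f_k|^2$ is at least $t^2\hat\lambda/3$. This proves conclusion~3, and with it Theorem~\ref{thm:main}.\qed

\subsection{Choosing the scale}

For Corollary~\ref{cor:rate} we use Lepski's method \cite{Lepski}. Run Algorithm~\ref{alg} at each small scale $r=2^{-j}\ge1/N$. Take $\alpha=N^{-2}$, and let $m_0(r)$ be the value that gives equality in \eqref{eq:N}. Call the output $\Mh_r$. Select the smallest $r$ such that, for all $r'\ge r$ in the grid, $\Mh_{r'}$ exists and $d_H(\Mh_r,\Mh_{r'})\le2h(r')$.

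Let $r_1$ be the smallest power of two that is at least $R\,(Cn^7\log^3N/(aN))^{1/q}$. The proviso in the corollary places $r_1$ in the grid. For all grid points $r\ge r_1$ we have $m_{\M,G}(r)\ge(r_1/R)^q\ge m_0(r)$. So, with probability at least $1-1/N$, we have $d_H(\Mh_r,\M)\le h(r)$ for all of them. Since $h$ is increasing on $(0,1/e]$, the scale $r_1$ passes the test. The selected manifold is therefore within $3h(r_1)$ of $\M$.

The derivation of \eqref{eq:angle} did not use equality of the dimensions. Applied in both directions, it shows that the selected manifold has the same dimension as $\M$. Conclusions 1--3 then follow from Lemma~\ref{lem:proj} as above.\qed

\section{Proof of Theorem \ref{thm:GGL}}\label{app:GGL}

Condition on an output $(\Mh,\Gh)$ for which Theorem~\ref{thm:main} holds. Write $X'=\{x_j'\}$ and $y_j=\pi(x_j')$. By Lemma~\ref{lem:proj} and $n\kappa\le1/\epsilon$, the $y_j$ are i.i.d.\ with a law $\nu\ge\omega_{\Mh}/2$ whose density with respect to $\omega_{\Mh}$ is $e^{\pm Ch/\epsilon}$. Let $A$ have law $\eta_{\Gh}$. For $z,y\in\Mh$ put
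\[
w_z(y)=\E_A\,e^{-\norm{z-Ay}^2/\epsilon},\qquad H_z(y)=\E_A\big[e^{-\norm{z-Ay}^2/\epsilon}(f(z)-f(Ay))\big].
\]

\emph{Reduction to a net.} Both operators in the theorem are weighted averages of $f(x)-f(y)$, which is bounded by $2$. Moving $x$ and $y$ within $\B$ by $O(h)$ changes this difference by $O(h)$, and multiplies the weights by $e^{\pm Ch/\epsilon}$. Since $h\le\epsilon\le1$, the average changes by $O(h/\epsilon)$. The same holds if the underlying measure is multiplied by a density $e^{\pm Ch/\epsilon}$. As $\omega_{\Mh}$ is $\Gh$-invariant, the law of $Ay_1$ has such a density with respect to $\omega_{\Mh}$.

Fix an $h$-net of $\Mh$ with at most $(3/h)^n\le e^{Cn\ell}$ points. Each $x\in\M\cup\Gh\cdot X'$ is within $2h$ of a net point $z$, and by the preceding remarks,
\begin{equation}\label{eq:net}
\tilde L_{\Gh}f(x)=\frac{\sum_jH_z(y_j)}{\sum_jw_z(y_j)}+O\Big(\frac h\epsilon\Big),\qquad\tilde L_\infty f(x)=\frac{\E H_z(y_1)}{\E w_z(y_1)}+O\Big(\frac h\epsilon\Big).
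\end{equation}
The implied constants depend only on $\beta$. We now fix $z$ and drop it from the notation.

\emph{Bounds on the summands.} Let $U$ be any random point, and put $W=\E e^{-\norm{z-U}^2/\epsilon}$. Under the law reweighted by $e^{-\norm{z-U}^2/\epsilon}/W$, the mean of $e^{\norm{z-U}^2/\epsilon}$ is $1/W$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\big[\norm{z-U}\,e^{-\norm{z-U}^2/\epsilon}\big]\le W\sqrt{\epsilon\log(1/W)}.
\end{equation}
Let $w_*=w(y_*)$ be the maximum of $w$ on $\Mh$. By \eqref{eq:haar}, $w_*\ge w(z)\ge e^{-1}(r/3)^n$, so $\log(e/w_*)\le Cn\ell$. If $\norm{y-y_*}\le r$, then $\norm{z-Ay}^2\le\norm{z-Ay_*}^2+2r\norm{z-Ay_*}+r^2$. Jensen's inequality under the reweighted law, and \eqref{eq:jensen} with $U=Ay_*$, give
\[
w(y)\ge w_*\exp\Big(-\frac{2r\sqrt{\epsilon\log(1/w_*)}+r^2}{\epsilon}\Big)\ge c\,w_*,
\]
because $\epsilon\ge nr^2\ell$. The function $w$ is $\Gh$-invariant and $(\Mh,\Gh)$ is admissible. Hence
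\begin{equation}\label{eq:mass}
\E w\ge c\,m_0w_*.
\end{equation}

Put $\Lambda=n\ell+\log(N/\alpha)$. By \eqref{eq:jensen} with $U=Ay$, and since $t\log(e/t)$ increases on $(0,1]$,
\[
H^2\le\epsilon w^2\log(1/w)\le C\epsilon\Lambda\,w\,w_*.
\]
By \eqref{eq:jensen} with $U=Ay_1$, together with \eqref{eq:mass} and $m_0\ge1/N$, the ratio $b=\E H/\E w$ satisfies $|b|\le C\sqrt{\epsilon\Lambda}$. The centered variable $Z=(H-bw)/\E w$ therefore satisfies
\[
|Z|\le C\sqrt{\epsilon\Lambda}/m_0,\qquad\E Z^2\le C\epsilon\Lambda/m_0.
\]

\emph{Concentration.} Put $\Lambda_0=n\ell+\log(1/\alpha)\le\Lambda$. By \eqref{eq:N}, $Nm_0\ge C\Lambda_0$. Apply Bernstein's inequality to $Z$, and Chernoff's inequality to $w/\E w\in[0,C/m_0]$. With probability at least $1-\alpha$, at all net points at once,
\[
\Big|\frac1N\sum_jZ(y_j)\Big|\le C\sqrt{\frac{\epsilon\Lambda\Lambda_0}{Nm_0}},\qquad\frac1N\sum_jw(y_j)\ge\frac12\E w.
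\]
The two ratios in \eqref{eq:net} then differ by at most $C\Lambda\sqrt{\epsilon/(Nm_0)}$. Multiplying by $4/\epsilon$ proves the theorem.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Choose $x\in\M$ such that $V=\{y\in\M:\dist(y,G\cdot x)\le r\}$ has $\omega_\M(V)<1/(2N)$. Take the indicator of the $(r/2)$-neighborhood of $G\cdot x$ in $\R^n$. Convolve it with $\beta$ copies of the uniform density on the ball of radius $r/(4\beta)$, and with a smooth radial density supported in the ball of radius $r/4$. The result is a smooth $G$-invariant function $\chi$ with values in $[0,1]$. It equals $1$ at $x$ and vanishes on $\M\setminus V$. A unit directional derivative of the uniform density on a ball of radius $s$ has total variation at most $n/s$. Hence $\norm{D^j\chi}\le(4\beta n/r)^j$ for $j\le\beta$.

Put $b=c\,(r/(n\kappa))^\beta$, $F(y)=(y,b\chi(y))$, $\M'=F(\M)$ and $\mu'=F_*\omega_\M$. For small $c$, the derivatives of $b\chi$ and $b\chi\circ\psi$ of orders $1,\ldots,\beta$ are at most $1$, and $\M'$ lies in the unit ball. The map $(y,t)\mapsto F(\psi(y))$ then shows that $\M'$ is $2\kappa$-regular. The map $F$ commutes with $G$, is $\sqrt2$-Lipschitz, and has Jacobian in $[1,\sqrt2]$ on $\M$. This gives $\omega_{\M'}/2\le\mu'\le2\omega_{\M'}$ and the first claim.

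Couple the two samples through $F$. With probability above $1/2$, no point falls in $V$, and the samples coincide. Since $d_H(\M,\M')=b$, on that event the estimate is at distance at least $b/2$ from one of the two manifolds. The second claim follows.\qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\subsection{The manifolds}

Write $\mathbb T=\R/\mathbb Z$ and $\mathrm e(t)=e^{2\pi it}$. Let $\s\in\{0,1\}^k\setminus\{0\}$ and $J\in\{1,3B\}$. Let $\xi:\mathbb T\to\R$ be smooth, with
\begin{equation}\label{eq:xi}
|\xi^{(j)}|\le1/10\qquad\text{for }1\le j\le\beta.
\end{equation}
For $\vartheta\in\mathbb T^k$ and $t=\ip\s\vartheta$, put
\[
F(\vartheta)=\frac1{\sqrt{k+1}}\big(\mathrm e(\vartheta_1),\ldots,\mathrm e(\vartheta_k),\ \mathrm e(J(t+\xi(t)))\big)\in\mathbb C^{k+1}.
\]
Let $\M=F(\mathbb T^k)$, and let $\mu$ be the image of the uniform law. The torus
\[
G=\{\operatorname{diag}(\mathrm e(\phi_1),\ldots,\mathrm e(\phi_k),1):\ip\s\phi=0\text{ in }\mathbb T\}
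\]
has dimension $k-1$ and acts freely on $\M$. The map $z\mapsto F(\frac{\arg z_1}{2\pi},\ldots,\frac{\arg z_k}{2\pi})$ retracts the $\frac1{2\sqrt{k+1}}$-neighborhood onto $\M$. By the chain rule, its first $\beta$ derivatives are at most $(Jk)^C$. So $\M$ is $k^C$-regular for large $k$.

The induced metric on $\mathbb T^k$ is $\frac{4\pi^2}{k+1}\big(I+J^2(1+\xi')^2\s\s^{\top}\big)$. Compare it with the flat metric obtained for $\xi=0$. Both lengths and the volume density change by factors in $[0.9,1.1]$. Thus $\mu$ and $\omega_\M$ agree within a factor of $2$, and so do the eigenvalues of the two metrics.

If $\ip\s{\vartheta'-\vartheta}$ is within $r/(10J)$ of $0$ in $\mathbb T$, then changing one coordinate of $\vartheta'$ brings $F(\vartheta')$ into the orbit of $F(\vartheta)$, and moves it by at most $r$. These $\vartheta'$ have measure $r/(5J)$. Hence $m_{\M,G}(r)\ge r/(10J)$, and $(\M,G)$ belongs to the class in the theorem.

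The eigenvalues of the flat metric are $(k+1)Q_J(v)$ for $v\in\mathbb Z^k$, where
\[
Q_J(v)=v^{\top}(I+J^2\s\s^{\top})^{-1}v=\min_{\tau\in\R}\big(\norm{v-\tau\s}^2+\tau^2/J^2\big).
\]
Taking $\tau=1$ shows that $Q_J(\s)\le J^{-2}$. If $v_i\ne0$, then $(v_i-\tau\s_i)^2+\tau^2\ge1/2$ for all $\tau$, so $Q_1(v)\ge1/2$. Therefore
\begin{equation}\label{eq:gap}
\lambda_1(\M)\ge\frac{k+1}4\quad\text{if }J=1,\qquad\lambda_1(\M)\le\frac{2(k+1)}{9B^2}\quad\text{if }J=3B.
\end{equation}
The ratio of these bounds exceeds $B^2$. An approximation of $\lambda_1(\M)$ within a factor $B$ thus reveals $J$.

\subsection{The reduction}

The samples must lie exactly on a smooth manifold, so we hide the LWE errors in the function $\xi$. Fix a smooth $\varphi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\varphi(t-j)^2=1$. Let $Z_0,\ldots,Z_{P-1}$ be independent standard Gaussians, extended periodically, and put
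\[
\xi(t)=P^{-\beta-1}\sum_{j\in\mathbb Z}Z_j\,\varphi(Pt-j).
\]
Its first $\beta$ derivatives are at most $C\max_j|Z_j|/P$. So \eqref{eq:xi} holds, and a uniform $\s$ is nonzero, with probability $1-o(1)$.

Let $N=k^{O(1)}$, let $\vartheta^1,\ldots,\vartheta^N$ be uniform, and put $t_i=\ip\s{\vartheta^i}$. For $\s\ne0$, the $t_i$ are pairwise at least $2/P$ apart, except with probability $2N^2/P=o(1)$. Given such $t_i$, the values $\xi(t_i)$ involve disjoint sets of the $Z_j$. They are independent centered Gaussians with standard deviation $P^{-\beta-1}$.

Now take pairs $(u_i,b_i)$ from \eqref{eq:LWE}. Put $\vartheta^i=(u_i+v_i)/p$, with $v_i$ uniform in $[0,1)^k$. Then $\vartheta^i$ is uniform, and $b_i=t_i+e_i-\ip\s{v_i}/p$. The last term shifts $e_i$ by at most $k/p$, which changes its law by at most $kP^{\beta+1}/p=k/P$ in total variation. Hence, for either value of $J$, the joint law of the points
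\begin{equation}\label{eq:fake}
\frac1{\sqrt{k+1}}\big(\mathrm e(\vartheta^i_1),\ldots,\mathrm e(\vartheta^i_k),\ \mathrm e(Jb_i)\big),\qquad i\le N,
\end{equation}
is within $o(1)$ of the law of a noiseless sample from the random manifold $\M$.

Suppose that an algorithm as in the theorem exists. Given pairs $(u_i,b_i)$, choose $J\in\{1,3B\}$ uniformly, run the algorithm on \eqref{eq:fake}, and guess $J$ using \eqref{eq:gap}. Accept if the guess is right. On LWE pairs, this test accepts with probability at least $2/3-o(1)$. On uniform pairs, the points \eqref{eq:fake} are independent of $J$, so it accepts with probability $1/2$. This contradicts the LWE assumption.\qed

\medskip
If $G$ is given, then so is $\s$. One can compute $t_1$ from the first sample, and compare its last coordinate with $\mathrm e(t_1)$ and $\mathrm e(3Bt_1)$. With probability $1-o(1)$ this determines $J$, and hence $\M$ up to an error $O(B\sup|\xi|)$. This justifies the last sentence of Section~\ref{sec:comp}.

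\begin{thebibliography}{99}

\bibitem{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 47, 2019.

\bibitem{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.}, 43, 2015.

\bibitem{BLR} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.}, 47, 1993.

\bibitem{BLPRS} Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev, and D.~Stehl\'e. Classical hardness of learning with errors. In \emph{STOC}, 2013.

\bibitem{CLWE} J.~Bruna, O.~Regev, M.~J.~Song, and Y.~Tang. Continuous LWE. In \emph{STOC}, 2021.

\bibitem{LiePCA} J.~Cahill, D.~G.~Mixon, and H.~Parshall. Lie PCA: Density estimation for symmetric manifolds. arXiv:2008.04278.

\bibitem{CD} Y.~Chaubet and V.~Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.

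\bibitem{CA} L.~G.~Christie and J.~A.~D.~Aston. Symmetry: a general structure in nonparametric regression. arXiv:2404.12943.

\bibitem{LieDetect} H.~Ennes and R.~Tinarrage. LieDetect: Detection of representation orbits of compact Lie groups from point clouds. arXiv:2309.03086.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. Probabilistic methods in group theory. \emph{J. Analyse Math.}, 14, 1965.

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93, 1959.

\bibitem{GLV} N.~Garc\'ia Trillos, C.~Li, and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171.

\bibitem{GVV} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. In \emph{FOCS}, 2022.

\bibitem{HK} P.~Hoyos and J.~Kileel. Diffusion maps for group-invariant manifolds. arXiv:2303.16169.

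\bibitem{KV} V.~A.~Kaimanovich and A.~M.~Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.}, 11, 1983.

\bibitem{KWW} B.~T.~Kiani, J.~Wang, and M.~Weber. Hardness of learning neural networks under the manifold hypothesis. In \emph{NeurIPS}, 2024.

\bibitem{LS} B.~Landa and Y.~Shkolnisky. The steerable graph Laplacian and its application to filtering image datasets. \emph{SIAM J. Imaging Sci.}, 11, 2018.

\bibitem{LeSt} G.~Leobacher and A.~Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. \emph{Ann. Global Anal. Geom.}, 60, 2021.

\bibitem{Lepski} O.~V.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.

\bibitem{Regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56, 2009.

\bibitem{GGL} E.~Rosen, P.~Hoyos, X.~Cheng, J.~Kileel, and Y.~Shkolnisky. The $G$-invariant graph Laplacian. arXiv:2303.17001.

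\bibitem{singer} A.~Singer. From graph to manifold Laplacian: The convergence rate. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.

\bibitem{STJJ} A.~Soleymani, B.~Tahmasebi, P.~Jaillet, and S.~Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.

\bibitem{TJ} B.~Tahmasebi and S.~Jegelka. The exact sample complexity gain from invariances for kernel regression. In \emph{NeurIPS}, 2023.

\bibitem{Vigder} Y.~Vigder, P.~Hoyos, D.~Thong, J.~And\'en, J.~Kileel, and A.~Moscovich. Group invariant spectral embedding. arXiv:2607.08987.

\end{thebibliography}

\end{document}
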